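# Competing with the Shortest Curriculum: Tight Bounds for Teaching via Demonstrations

Claude

*Autonomous unpublished manuscript*

## Abstract

The curriculum strategy CUR of Yengera, Devidze, Kamalaruban and Singla selects the demonstration with the largest ratio of learner difficulty to teacher difficulty. We ask how much longer it can take than the shortest curriculum for the same learner, and whether that loss can be avoided. For gradient learners with convex Lipschitz losses, if $T$ demonstrations suffice, then CUR needs at most $T^2$, up to an error set by the learning rate. This exponent is optimal in two senses. First, every teacher that observes only the learner's policy needs $\Omega(T^2)$ demonstrations on some instance with three features. Second, unless P = NP, no polynomial-time teacher can guarantee $T^{2-\nu}$ for a fixed $\nu>0$, even with complete knowledge of the learner. We also identify when CUR can be improved. For MaxEnt-IRL learners whose shortest curriculum has bounded total step size, annealing the teacher's difficulty score achieves $O(T)$, while CUR can still need $\Omega(T^2)$.

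## 1 Introduction

In teaching via demonstrations, a teacher chooses which expert trajectories an imitation learner sees, and in what order. Yengera et al. [1] proposed CUR, which needs only the expert's policy and the learner's current policy. It does not inspect the learner's features, parameters or gradients, and it does not plan ahead.

A teacher with this information could plan the shortest curriculum for the particular learner it faces. We ask what is lost by using CUR instead. Our main contributions are:

1. We bound the length of CUR's curriculum by the square of the shortest length. The bound needs no richness assumption and covers linear CrossEnt-BC learners under stochastic dynamics (Theorem 1).
2. We prove a matching lower bound for all teachers that observe only policies, including randomized and computationally unbounded ones (Theorem 2).
3. We prove that improving the exponent is NP-hard even for a teacher that knows everything about the learner (Theorem 3).
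4. We introduce an annealed curriculum for MaxEnt-IRL learners. It can be quadratically shorter than CUR's, and it shows that the restriction on step sizes in our lower bound is necessary (Theorem 4 and Proposition 1).

### 1.1 Comparison to Existing Results on Curriculum Length

The convergence guarantees in [1–4] depend on richness conditions on the available examples. They do not compare a teacher with the shortest curriculum. Moreover, the side conditions in the proof of [1, Theorem 2] give $\beta\|\theta^*-\theta_1\|\le\eta_{\max}L\le\epsilon^2\beta^2/4$ with $0<\beta<1$, in that paper's notation. As written, they require the learner to start within $\epsilon^2/4$ of the target. Convergence bounds for CrossEnt-BC were left open there.

Lessard et al. [5] formulate the shortest curriculum as an optimal control problem. They show numerically that greedy teaching can be much slower for least squares. Kelbel et al. [6] prove NP-completeness for ordering a fixed set of gradient steps on quadratics. Han et al. [7] use feedback arc set to prove hardness of exact sequencing in a model of concept mastery. We reduce from the same problem, but obtain a polynomial inapproximability gap whose exponent is matched by an algorithm.

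For learners that output a consistent hypothesis, black-box teaching [8] and efficient teaching of linear behavioral cloning [9] lose only logarithmic factors. Our results show that both restrictions cost much more for gradient learners.

### 1.2 Additional Related Work

**Selection by loss.** Training on examples of large loss or large excess loss appears in [10, 11]. The proof of Theorem 1 is the classical perceptron and subgradient argument [12], applied to the endpoint of the shortest curriculum. Our main work is to show that this bound cannot be improved.

**Intermediate targets.** Geometric interpolation of distributions is standard in annealing [13], and interpolated teachers are used in distillation [14]. The STRAIGHT heuristic of [5] follows a line in parameter space using full knowledge of the learner. Our annealed teacher follows such a line using policies alone. Its analysis uses Blackwell's approachability argument [15].

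## 2 Formal Problem Setup

**Environment.** We consider a finite, undiscounted MDP with a finite horizon and returns in $[0,1]$. States include the time index. The teacher has a target policy $\pi^E$. The set $\Xi$ of demonstrations consists of the trajectories with positive probability under $\pi^E$.

**Learner model.** Following [1], the difficulty of $\xi$ under $\pi_\theta$ is $\Psi_\theta(\xi)=1/\prod_\tau\pi_\theta(a^\xi_\tau\mid s^\xi_\tau)$. We define $\Psi^E$ in the same way from $\pi^E$, and write $\Psi^L_t=\Psi_{\theta_t}$. The learner uses the loss $\ell(\xi,\theta)=\log\Psi_\theta(\xi)$ and the update

$$\theta_{t+1}=\theta_t-\eta g_t,\qquad g_t=\nabla\ell(\xi_t,\theta_t),\qquad \theta_t\in\mathbb R^d.$$

We assume that every $\ell(\xi,\cdot)$ is convex with gradient norm at most $L$. The *effective learning rate* is $\kappa=\eta L^2$. Two learner models satisfy these assumptions:

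- **CrossEnt-BC**, under arbitrary dynamics. Here $\pi_\theta(a\mid s)\propto\exp\langle\theta,\phi(s,a)\rangle$.
- **MaxEnt-IRL**, under deterministic dynamics. Given the starting state $s$, a trajectory has probability $P_\theta(\xi\mid s)\propto\exp\langle\theta,\mu^\xi\rangle$, where $\mu^\xi=\sum_\tau\phi(s^\xi_\tau,a^\xi_\tau)$. Thus $\nabla\ell(\xi,\theta)=\mathbb E_{\xi'\sim P_\theta(\cdot\mid s)}[\mu^{\xi'}]-\mu^\xi$. For this learner, we take $L$ to bound $\|\mu^\xi-\mu^{\xi'}\|$ over trajectories with a common start.

**Teacher-learner interaction.** A *policy-based teacher* knows the MDP and its reward, $\pi^E$, the form of the update rule, and the numerical parameters $\eta,L,T,\epsilon$. Before choosing $\xi_t$, it observes the whole policy $\pi_{\theta_t}$ exactly. It is not given $\phi$ or $\theta_t$. It may randomize and use unlimited computation.

**Teaching objective.** We use two measures of error:

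$$\operatorname{Gap}(\theta)=|V^{\pi^E}-V^{\pi_\theta}|,\qquad F(\theta)=\max_{\xi\in\Xi}\log\frac{\Psi_\theta(\xi)}{\Psi^E(\xi)}.$$

The second is the Rényi divergence of order infinity between the trajectory distributions $P^E$ and $P_\theta$. Since $P_\theta\ge e^{-F(\theta)}P^E$, we have $F\ge0$, and their total variation distance is at most $1-e^{-F}$. Hence $\operatorname{Gap}\le F$. We prove upper bounds for $F$ and lower bounds for $\operatorname{Gap}$, so each holds for both measures.

**Definition 1.** $\operatorname{OPT}(\epsilon)$ is the least number of demonstrations that take the learner from $\theta_1$ to a parameter with $F\le\epsilon$. An instance is *$T$-teachable* if $\pi^E=\pi_{\theta^*}$ and some sequence of at most $T$ demonstrations ends exactly at $\theta^*$.

A $T$-teachable instance has $\operatorname{OPT}(0)\le T$.

**One-step instances.** Our lower bounds use horizon one and two actions, with $\phi(s,+)=x_s$ and $\phi(s,-)=0$. We require $\|x_s\|\le L=\sqrt2$, so $\eta=\kappa/2$. Both learner models then reduce to logistic regression, and the lower bounds apply to both.

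## 3 Curriculum Strategies using Difficulty Scores

**The ratio strategy.** CUR [1] selects

$$\xi_t\in\arg\max_{\xi\in\Xi}\frac{\Psi^L_t(\xi)}{\Psi^E(\xi)}.$$

The selected demonstration attains the maximum defining $F(\theta_t)$, so the learner takes a subgradient step on $F$. The log-ratio is additive along a trajectory, so one dynamic program finds both $\xi_t$ and $F(\theta_t)$.

**The annealed strategy.** Given an integer $N$, let $\lambda_t=\min\{1,(t-1)/N\}$ and define

$$\bar\Psi_t(\xi)=C_t(s_0^\xi)\,\Psi^L_1(\xi)^{1-\lambda_t}\,\Psi^E(\xi)^{\lambda_t}.$$

The factor $C_t(s)$ makes $1/\bar\Psi_t$ sum to one over demonstrations starting at $s$. Our strategy A-CUR selects

$$\xi_t\in\arg\max_{\xi\in\Xi}\frac{\Psi^L_t(\xi)}{\bar\Psi_t(\xi)}.$$

Its reference moves from the learner's initial policy to the expert's policy. After $N$ rounds it coincides with CUR. Both strategies are policy-based.

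## 4 Theoretical Analysis

All proofs are in the Appendix.

### 4.1 Analysis of CUR

**Theorem 1.** *Let $\epsilon\ge\kappa$ and $\operatorname{OPT}(\epsilon_0)\le T$. Then CUR reaches $F\le\epsilon_0+\epsilon$ after at most $\kappa T^2/\epsilon\le T^2$ demonstrations.*

The bound does not depend on the dimension or the number of states. It also does not require $\pi^E$ to belong to the learner's policy class.

### 4.2 Analysis of All Policy-Based Teachers

**Theorem 2.** *Let $\kappa\le1$, $0<\epsilon\le1/100$ and $\kappa T\ge104$. Set*

$$n=\left\lfloor\frac{T}{104}\min\left\{\frac{\kappa T}{650\,\epsilon},\ e^{\kappa T/104}\right\}\right\rfloor.$$

*For every policy-based teacher, there is a $T$-teachable one-step instance with $d=3$ on which, with probability at least $0.99$, $\operatorname{Gap}(\theta_t)>\epsilon$ for all $t\le n+1$.*

When $\kappa T\ge208\log(1/\epsilon)$, the first term attains the minimum and $n=\Omega(\kappa T^2/\epsilon)$. For $\epsilon\ge\kappa$, this matches Theorem 1 in all three parameters, up to an absolute constant.

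The theorem also gives an exponential separation. Fix $\kappa$ and let the instance depend on $\epsilon$. Then $O(\log(1/\epsilon))$ demonstrations can teach exactly, while a policy-based teacher needs $\Omega(1/\epsilon)$.

The short curriculum in the proof provokes a mistake, corrects it, and then removes the side effect. The correction produces large gradients in a direction that is otherwise slow to learn. The learner's policy does not reveal which demonstrations have this effect until one is tried.

### 4.3 Analysis of Efficient Omniscient Teachers

One might expect the loss to disappear once the teacher knows the learner. The next theorem shows that finding a substantially shorter curriculum is intractable.

**Theorem 3.** *Fix rationals $\kappa\in(0,1]$, $\epsilon\in(0,1/5)$ and $\nu\in(0,1)$. The input is a one-step instance with rational features, $\theta_1$ and $\theta^*$, where $\pi^E=\pi_{\theta^*}$, together with $T$ in unary. It is NP-hard to distinguish between the following cases:*

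- *$\operatorname{OPT}(\epsilon)\le T$, witnessed by a sequence that shows only reward-optimal actions.*
- *Every sequence of at most $T^{2-\nu}$ demonstrations leaves $\operatorname{Gap}\ge1-3\epsilon$.*

Take $\kappa\le\epsilon$. In the first case, CUR reaches $\operatorname{Gap}\le2\epsilon$ within $T^2$ demonstrations. Unless P = NP, no algorithm running in time polynomial in the instance size and $T$ can give this guarantee with a smaller exponent. In particular, access to the learner's gradients, as in the omniscient teachers of [2, 3], cannot improve the worst-case exponent of an efficient teacher.

### 4.4 Analysis of the Annealed Strategy

The exponential term in Theorem 2 leaves room for improvement when the total step size $\kappa T$ is small. A-CUR achieves such an improvement.

**Theorem 4.** *Consider a $T$-teachable instance with the MaxEnt-IRL learner. If $\epsilon\ge\kappa$ and $N\ge Te^{\kappa T}$, then A-CUR reaches $F\le\epsilon$ after at most $5N$ demonstrations.*

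CUR itself does not benefit from small $\kappa T$.

**Proposition 1.** *Let $\kappa\le1$, $T\ge32$ and $0<\epsilon\le\min\{1/100,\kappa T/1600\}$. There is a $T$-teachable one-step instance with three states and $d=2$ on which CUR needs more than $\kappa T^2/(51200\,\epsilon)$ demonstrations to reach $\operatorname{Gap}\le\epsilon$.*

For example, let $\kappa=\epsilon=1/T$ with $T\ge1600$. Then CUR can need $\Omega(T^2)$ demonstrations, whereas A-CUR with $N=3T$ needs at most $15T$.

Theorems 1, 2 and 4 together describe the cost of observing only the policy.

**Corollary 1.** *Let $\kappa\le\epsilon\le1/100$ and $\kappa T\ge104$. Let $n^*$ be the least budget within which some policy-based teacher reaches $\operatorname{Gap}\le\epsilon$, with probability at least $1/2$, on every $T$-teachable MaxEnt-IRL instance. Then*

$$\frac1{104}\min\left\{\frac{\kappa T}{650\,\epsilon},\ e^{\kappa T/104}\right\}\ \le\ \frac{n^*}{T}\ \le\ \min\left\{\frac{\kappa T}{\epsilon},\ 10e^{\kappa T}\right\}.$$

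## 5 Discussion and Conclusions

At a fixed learning rate and accuracy, CUR has the best possible worst-case exponent among policy-based teachers. Unless P = NP, the same holds among efficient omniscient teachers. For MaxEnt-IRL, annealing improves on CUR below a threshold of order $\log(1/\epsilon)$ in the total step size.

Our results concern convex losses and constant learning rates, and the upper bounds require $\epsilon\ge\kappa$. The lower bounds are worst-case statements, and the number of states in Theorem 2 grows with $n$. We have not determined the best constant in the exponent of Corollary 1. We also do not claim Theorem 4 for CrossEnt-BC with horizon greater than one.

## A List of Appendices

- Appendix B proves Theorems 1 and 4.
- Appendix C proves Theorem 2 and Proposition 1.
- Appendix D proves Theorem 3.

## B Proofs of the Upper Bounds

### B.1 Auxiliary Lemmas

**Lemma 1.** *Let $u\in\mathbb R^d$ and $\epsilon\ge\kappa$. Started at $\theta$, CUR reaches $F\le F(u)+\epsilon$ after at most $\|\theta-u\|^2/(\eta\epsilon)$ demonstrations.*

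*Proof.* By convexity and the choice of $\xi_t$,

$$\langle\theta_t-u,g_t\rangle\ge\ell(\xi_t,\theta_t)-\ell(\xi_t,u)\ge F(\theta_t)-F(u).$$

As long as the last expression exceeds $\epsilon$, we have

$$\|\theta_{t+1}-u\|^2\le\|\theta_t-u\|^2-2\eta\epsilon+\eta\kappa\le\|\theta_t-u\|^2-\eta\epsilon.$$

The claim follows because squared distances are nonnegative. ∎

**Lemma 2.** *Consider the MaxEnt-IRL learner with $\pi^E=\pi_{\theta^*}$. Define $h_\theta(y)=\max_{\xi\in\Xi}\langle y,\nabla\ell(\xi,\theta)\rangle$. For all $u,\theta,y$,*

$$0\le h_u(y)\le e^{L\|u-\theta\|}\,h_\theta(y).$$

*Proof.* Since $\pi^E$ has full support, $\Xi$ contains every trajectory from every possible starting state. For $\xi$ starting at $s$, let

$$f_s(\xi)=\langle y,\mu^\xi\rangle-\min_{\xi':\,s_0^{\xi'}=s}\langle y,\mu^{\xi'}\rangle\ge0.$$

The gradient formula gives $h_\theta(y)=\max_s\mathbb E_{P_\theta(\cdot\mid s)}[f_s]$. Both inequalities now follow from $f_s\ge0$ and

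$$\frac{P_u(\xi\mid s)}{P_\theta(\xi\mid s)}=\Big(\mathbb E_{\xi'\sim P_\theta(\cdot\mid s)}\,e^{\langle u-\theta,\ \mu^{\xi'}-\mu^\xi\rangle}\Big)^{-1}\le e^{L\|u-\theta\|}.\qquad∎$$

### B.2 Proof of Theorem 1

Let $u$ be the endpoint of a sequence witnessing $\operatorname{OPT}(\epsilon_0)\le T$. Then $F(u)\le\epsilon_0$ and $\|\theta_1-u\|\le\eta LT$. Lemma 1 gives the bound $(\eta LT)^2/(\eta\epsilon)=\kappa T^2/\epsilon$. ∎

### B.3 Proof of Theorem 4

Let $\xi_1^\circ,\dots,\xi_k^\circ$, with $k\le T$, take the learner through $u_1=\theta_1,\dots,u_{k+1}=\theta^*$. For $t\le N+1$, define

$$v=\frac1N\sum_{i=1}^k\nabla\ell(\xi_i^\circ,u_i),\qquad \bar\theta_t=\theta_1-(t-1)\eta v,\qquad y_t=\theta_t-\bar\theta_t.$$

Then $\|v\|\le L$ and $\bar\theta_t=(1-\lambda_t)\theta_1+\lambda_t\theta^*$. The exponential form of $P_\theta$ gives $\bar\Psi_t=\Psi_{\bar\theta_t}$. Using convexity twice, together with the selection rule,

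$$\langle y_t,g_t\rangle\ge\max_\xi\big[\ell(\xi,\theta_t)-\ell(\xi,\bar\theta_t)\big]\ge h_{\bar\theta_t}(y_t).$$

Every $u_i$ is within $\eta LT$ of both $\theta_1$ and $\theta^*$, and hence of $\bar\theta_t$. By Lemma 2,

$$\langle y_t,v\rangle\le\frac1N\sum_{i=1}^k h_{u_i}(y_t)\le\frac{Te^{\kappa T}}N\,h_{\bar\theta_t}(y_t)\le\langle y_t,g_t\rangle.$$

For $t\le N$ we have $y_{t+1}=y_t-\eta(g_t-v)$, so $\|y_{t+1}\|^2\le\|y_t\|^2+4\eta^2L^2$. Since $y_1=0$, this gives $\|\theta_{N+1}-\theta^*\|^2\le4\eta^2L^2N$.

From then on A-CUR runs CUR. By Lemma 1 with $u=\theta^*$, it needs at most $4\kappa N/\epsilon\le4N$ further demonstrations. ∎

## C Proofs of the Unconditional Lower Bounds

### C.1 Notation for One-Step Instances

Let $\sigma(z)=1/(1+e^{-z})$. The *margin* of state $s$ is $z_s=\langle\theta,x_s\rangle$, so $\pi_\theta(+\mid s)=\sigma(z_s)$. Let $z_s^*$ be the margin at $\theta^*$. We write

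$$\theta_t=\theta_1+\sum_s\alpha_s(t)\,x_s,\qquad\alpha_s(1)=0.$$

Showing $(s,+)$ raises $\alpha_s$ by $\eta\sigma(-z_s)$. Showing $(s,-)$ lowers it by $\eta\sigma(z_s)$. Throughout, $\eta\le1/2$.

Each instance has a *test state* $0$. In this appendix, it has initial probability $1/2$, and the other states share the remainder equally. The reward is $1$ for $(0,+)$ and $0$ otherwise. Since $\sigma'>0.19$ on $[0,1]$,

$$\operatorname{Gap}>\epsilon\quad\text{whenever }[z_0,z_0^*]\cap[0,1]\text{ has length at least }12.5\,\epsilon.\tag{1}$$

### C.2 Proof of Theorem 2

**Construction.** Set $D=\kappa T/26\ge4$, $\delta=25\epsilon/D$ and $M=100n$. Note that $D/\eta=T/13\ge8$. Write $\theta=(Y,U,W)$ and start at $\theta_1=(0,-4D,0)$.

The test state has $x_0=(\delta,0,0)$. For each $j\in\{1,\dots,M\}$ there are three further states $a_j,b_j,c_j$. Instance $J$ has the following features, with $\lambda\in[0,1]$ chosen below.

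| | $a_j$ | $b_j$ | $c_j$ |
|---|---|---|---|
| $j\ne J$ | $(0,1,0)$ | $(1,0,0)$ | $(0,1,0)$ |
| $j=J$ | $(0,1,1)$ | $(1,0,-1)$ | $(0,1,-\lambda)$ |

The *null instance* uses the first row for every $j$.

**A short curriculum.** Showing $(s,+)$ at a negative margin raises $\alpha_s$ by an amount in $[\eta/2,\eta]$. In instance $J$, we use four phases.

1. Show $(a_J,+)$ while $W<2D$. Its margin is $2W-4D<0$, so this takes at most $4D/\eta+1$ rounds. At the end, $W=A\in[2D,2D+\eta]$ and $U=A-4D$.

2. Show $(b_J,+)$ while $Y<D$. Its margin is $2Y-A<0$, so this takes at most $2D/\eta+1$ rounds. At the end, $Y\in[D,D+\eta]$ and $0<W\le D+\eta$. Also $U+W\le2\eta-D<0$.

3. Show $(c_J,+)$ exactly $\lceil2D/\eta\rceil+2$ times. If $\lambda=0$, the final $W$ is positive. If $\lambda=1$, then $U+W$ stays constant, so the margin $U-W$ is negative whenever $W>0$. In that case $W$ falls by at least $\eta/2$ per round while it is positive, and it never rises. Its final value is therefore at most zero. By continuity, some $\lambda\in[0,1]$ makes the final $W$ exactly zero. We fix this $\lambda$.

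4. Show $(a_j,+)$ for any $j\ne J$ while $U<0$. Since $U\ge-2D$, this takes at most $4D/\eta+1$ rounds.

The total is at most $12D/\eta+6\le T$. We define $\theta^*=(Y^*,U^*,0)$ to be the endpoint, so $Y^*\ge D$. Neither $\lambda$ nor $\theta^*$ depends on $J$, and every instance $J$ is $T$-teachable.

At any parameter with $W=0$, all instances, including the null instance, give the same policy. In particular, they share the initial policy and the target $\pi^E=\pi_{\theta^*}$.

**Slow progress in the null instance.** Only state $0$ and the states $b_j$ affect $Y$. A round starting with $Y\le D/4$ ends with $Y\le D/4+\eta\le3D/8$. Any other round raises $Y$ by at most $\eta\max\{\delta,e^{-D/4}\}$. The definition of $n$ gives

$$n\le\frac{D}{8\eta}\min\{1/\delta,\ e^{D/4}\}.$$

Hence $Y\le D/2$ throughout any $n$ rounds. Thus $z_0\le12.5\epsilon$ while $z_0^*\ge25\epsilon$, and (1) gives $\operatorname{Gap}>\epsilon$.

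**Indistinguishability.** Run the teacher for $n$ rounds on the null instance. It shows states from at most $n$ of the $M$ triples. Some triple $J$ is therefore used with probability at most $n/M=0.01$.

Now run the teacher on instance $J$ with the same randomness. Until triple $J$ is used, $W$ stays zero, and the two runs have identical parameters, observations and choices. With probability at least $0.99$, they agree for all $n$ rounds. On this event, $\operatorname{Gap}>\epsilon$ throughout. ∎

### C.3 Proof of Proposition 1

Set $D=\eta T/2$, $\delta=100\epsilon/D\le1/4$ and $n=\lfloor\kappa T^2/(51200\epsilon)\rfloor$. Take

$$x_0=\delta(1,-1),\qquad x_1=(1/2,0),\qquad x_2=(1,1),\qquad\theta_1=(-Z,-Z).$$

Let $\theta^*$ be the result of showing $(1,+)$ exactly $T$ times. We take $Z$ sufficiently large. All $o(1)$ terms refer to $Z\to\infty$ and are uniform over the first $n$ rounds. We have $\theta^*=\theta_1+(D^*,0)$ with $D-o(1)\le D^*\le D$. Also $|\delta\alpha_0|\le\eta\delta n\le D/64$.

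While $\alpha_0=\alpha_1=0$ and $0\le\alpha_2<D/4$, the log-ratios used by CUR are:

- $D-2\alpha_2+o(1)$ for $(2,+)$;
- $(D-\alpha_2)/2+o(1)$ for $(1,+)$;
- $o(1)$ for $(1,-)$ and $(2,-)$;
- at most $\delta D\le D/4$ for either action at state $0$.

The first exceeds every other by at least $D/8-o(1)$. So CUR shows $(2,+)$ until $\alpha_2\ge D/4$, and $z_0$ stays zero meanwhile. Afterwards $\alpha_2\ge D/4-o(1)$, because each $(2,-)$ update has size $o(1)$.

Since $F\ge0$, CUR selects $(1,+)$ only when $z_1\le z_1^*$. This implies $\alpha_1/2+\alpha_2+\delta\alpha_0\le D$. Such a round raises $\alpha_1/2$ by at most $\eta/2\le D/32$. Therefore $\alpha_1/2\le51D/64+o(1)$ throughout, and

$$z_0=\delta(\alpha_1/2+2\delta\alpha_0)\le\tfrac{53}{64}\,\delta D+o(1)\le z_0^*-\delta D/8.$$

Here $\delta D/8=12.5\epsilon\le z_0^*\le1$, so (1) applies through all $n$ rounds. ∎

## D Proof of Computational Hardness

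### D.1 Auxiliary Lemma

We use the margins $z_s$ and coefficients $\alpha_s$ of Appendix C.1. Define $I_s=\alpha_s-z_s$.

**Lemma 3.** *Consider at most $n$ rounds on a one-step instance, and let $B=2+\log n$. If $I^-\le I_s\le I^+$ throughout, then for all $t\le t'$,*

$$\min\{\alpha_s(t),I^-\}-B\le\alpha_s(t')\le\max\{\alpha_s(t),I^+\}+B.$$

*Proof.* A round starting with $\alpha_s\le I^++\log n$ ends with $\alpha_s\le I^++\log n+1$. Every other round has $z_s>\log n$ and raises $\alpha_s$ by at most $1/n$. Start from the end of the last round of the first kind between $t$ and $t'$, or from $t$ if there is none. The remaining increase is at most $1$, which proves the upper bound. The lower bound is symmetric. ∎

### D.2 Proof of Theorem 3

For a loopless directed graph $G$, let $\operatorname{MAS}(G)$ be the largest number of forward arcs in an ordering of its vertices. Deciding whether $\operatorname{MAS}(G)\ge k$ is NP-complete, being equivalent to feedback arc set [16]. Suppose $G$ has $p$ vertices and $q$ arcs, with $1\le k\le q$. Let $m=p+q$.

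**Parameters.** Fix an integer $\Lambda\ge\log(1/\epsilon)$. For an integer $D$, set

$$w=\frac1{20m},\qquad\zeta=\frac D{100m},\qquad\delta=\frac{3\Lambda}{wD},$$

$$n=\left\lfloor\frac{w\zeta}{\delta}\right\rfloor=\left\lfloor\frac{D^2}{120000\,\Lambda m^3}\right\rfloor,\qquad T=\left\lceil\frac{4\cdot3^\Lambda mD}{\eta}\right\rceil.$$

Choose $D=(Cm)^C$ for a sufficiently large integer constant $C=C(\kappa,\epsilon,\nu)$. Then

$$n\ge T^{2-\nu}>T,\qquad B=2+\log n\le w\zeta,\qquad\delta\sqrt m\le1.$$

**Construction.** There is one state for each vertex $i$, one for each arc $e$, and a test state $0$. Using orthonormal vectors $u_i,v_e,v_0$, define

$$x_i=u_i,\qquad x_e=v_e-w(u_i-u_j)\ \text{ for }e=(i,j),\qquad x_0=\delta\Big(v_0+\sum_ev_e\Big),$$

$$\theta_1=-D\sum_iu_i-wD\big(k-\tfrac12\big)v_0.$$

All features have norm at most $\sqrt2$. They are linearly independent, so we can compute a rational $\theta^*$ at which every margin equals $T$. Action $+$ has reward $1$ everywhere, and action $-$ has reward $0$. The test state has initial probability $1-\epsilon$, and the other states share the remainder equally. The construction takes polynomial time.

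Let $\rho_i=w\big(\sum_{e\text{ into }i}\alpha_e-\sum_{e\text{ out of }i}\alpha_e\big)$. Direct calculation gives

$$I_i=D-\rho_i,\qquad I_e=w(z_i-z_j)-\delta\alpha_0=w(\alpha_i-\alpha_j+\rho_i-\rho_j)-\delta\alpha_0,\tag{2}$$

$$z_0=\delta\Big[\sum_e\alpha_e+(q+1)\delta\alpha_0-wD\big(k-\tfrac12\big)\Big].\tag{3}$$

**Bounds for every curriculum.** Consider any sequence of at most $n$ demonstrations. We have $|\delta\alpha_0|\le\delta n\le w\zeta$.

Let $a=\max_{e,t}|\alpha_e(t)|$. Then $|\rho_i|\le wma=a/20$, and Lemma 3 gives $|\alpha_i|\le D+a/20+B$. Applying the lemma to the arcs, we obtain

$$a\le2w(D+a/10+B)+w\zeta+B\le3wD+a/4.$$

Hence $a\le4wD$ and $|\rho_i|\le4w^2mD=\zeta$. So $I_i\in[D-\zeta,D+\zeta]$, and another application of Lemma 3 yields

$$\min\{\alpha_i(t),D\}-2\zeta\le\alpha_i(t')\le D+2\zeta\qquad\text{for }t\le t'.\tag{4}$$

Thus progress on a vertex is nearly irreversible, even if the teacher shows action $-$.

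**Case $\operatorname{MAS}(G)\ge k$.** Number the vertices so that at least $k$ arcs $(i,j)$ have $i<j$. We teach in stages $r=1,\dots,p$. In stage $r$, as long as some arc state or some vertex state $i\le r$ has margin below $\Lambda$, show that state with action $+$.

Each round raises $\sum_s\alpha_s$ by more than $\eta3^{-\Lambda}/2$. During the first $n$ rounds this sum is at most $2mD$, by the preceding bounds and $\alpha_0=0$. Since $n>T$, all stages finish within $T$ rounds.

Let $e=(i,j)$ with $i<j$. At the end of stage $i$, we have $z_i\ge0$ and $z_e\ge0$. Also $\alpha_j=0$, so $z_j\le-D+\zeta$. By (2), $\alpha_e\ge w(D-\zeta)$. No coefficient ever decreases in this curriculum, so at its end (3) gives

$$z_0\ge\delta w(D/2-k\zeta)\ge0.49\,\delta wD\ge\Lambda.$$

All other final margins are at least $\Lambda$ by the stopping rule. Initial margins are nonpositive, and a round changes each margin by at most $2\eta\le1$. Thus all final margins lie in $[\Lambda,T]$.

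The log-ratio of every demonstration $(s,+)$ is therefore at most $\log(1+e^{-\Lambda})\le\epsilon$. That of every $(s,-)$ is nonpositive. Hence $\operatorname{OPT}(\epsilon)\le T$.

**Case $\operatorname{MAS}(G)\le k-1$.** Take any sequence of at most $n$ demonstrations, and define

$$A_i(t)=\min\Big\{D,\ \max_{r\le t}\alpha_i(r)\Big\}.$$

Each $A_i$ is nondecreasing, starts at zero and stays in $[0,D]$. By (4), $|\alpha_i-A_i|\le2\zeta$. Equation (2) then gives $I_e\le w(A_i-A_j)+7w\zeta$ for $e=(i,j)$. By Lemma 3, at all times,

$$\alpha_e\le w\max_t\big(A_i(t)-A_j(t)\big)+8w\zeta.\tag{5}$$

For $y\in(0,D)$, let $t_i(y)$ be the first time that $A_i$ exceeds $y$, or $\infty$ if it never does. If $A_j(t)\le y<A_i(t)$ for some $t$, then $t_i(y)<t_j(y)$. For each fixed $y$, the arcs satisfying this inequality are all forward when the vertices are sorted by $t_i(y)$. Consequently,

$$\sum_{e=(i,j)}\max_t\big(A_i(t)-A_j(t)\big)\le\int_0^D\#\{e=(i,j):t_i(y)<t_j(y)\}\,dy\le D(k-1).$$

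Combining this with (3) and (5),

$$z_0\le\delta(-wD/2+9mw\zeta)=-0.41\,\delta wD\le-\Lambda.$$

The learner therefore chooses $+$ at the test state with probability at most $\epsilon$, and its value is at most $2\epsilon$. The expert's value is $\sigma(T)\ge1-\epsilon$. Thus $\operatorname{Gap}\ge1-3\epsilon$. Since $n\ge T^{2-\nu}$, the reduction is complete. ∎

**Consequence for teaching algorithms.** Each learner update is a $2$-Lipschitz map of $\theta$. A polynomial-length curriculum can therefore be simulated to any fixed accuracy with polynomially many bits. Suppose an efficient teacher guaranteed $\operatorname{Gap}\le2\epsilon$ within $T^{2-\nu}$ demonstrations whenever $\operatorname{OPT}(\epsilon)\le T$. Since $2\epsilon<1-3\epsilon$, simulating its output would distinguish the two cases.
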